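\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=3cm]{geometry}

\newtheorem{thm}{Theorem}[section]
\theoremstyle{definition}
\newtheorem{defi}[thm]{Definition}
\newtheorem{algo}[thm]{Algorithm}
\newtheorem{exa}[thm]{Example}
\numberwithin{equation}{section}
\newcommand{\dep}[1]{\lVert #1\rVert}
\newcommand{\Z}{\mathbb{Z}}

\title[Herbrand Formulae with One Binary Clause]{A Decision Procedure for Function-Free Herbrand Formulae with One Binary Clause}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
This paper gives a decision procedure for the closed prenex formulae of pure first-order logic (no names, function symbols or identity) whose matrix is a conjunction of literals and at most one disjunction of two literals. The prefix and the arities are arbitrary. Refutability in this class is shown to be PSPACE-complete, whereas it is known to be undecidable if function symbols are admitted. The result extends Lampert's theorem that Herbrand formulae, which contain no disjunction, can be decided without skolemization. The new procedure likewise handles only variables. Every contradictory formula of the class with $m$ quantifiers has a proof in Lampert's NNF-calculus with $O(m^{11})$ applications of the rule $A\dashv\vdash A\wedge A$. For matrices in conjunctive normal form, the number of disjunctions cannot be increased: two occurrences of $\vee$ make the problem undecidable.
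\end{abstract}

\maketitle

\section{Introduction}

\begin{defi}
A \emph{one-clause formula} is a closed prenex formula with a matrix
\[
L_{1}\wedge\ldots\wedge L_{k}\qquad\text{or}\qquad L_{1}\wedge\ldots\wedge L_{k}\wedge(A\vee B),
\]
where $L_{1},\ldots,L_{k},A,B$ are literals. The $L_{i}$ are its \emph{units}, and $A\vee B$ is its \emph{clause}. Formulae of the first kind are \emph{Herbrand formulae}.
\end{defi}

All input formulae in this paper belong to pure first-order logic (FOL): they contain no names, function symbols or identity.

The classical procedure for Herbrand formulae skolemizes them and tests pairs of literals for unifiability; cf.\ \cite{BGG}, section 8.2.2. Lampert \cite{Lampert} decides them without skolemization, within a calculus for negation normal forms (NNFs). In his proofs, the rule $\wedge$I, $A\dashv\vdash A\wedge A$, is needed at most once. In his final section, he asks how the search for proofs can be bounded when $\vee$ occurs in the scope of quantifiers. Bova and Mogavero \cite{BM} advance the conjunctive case in another direction, by settling questions of finite satisfiability and entailment.

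Even one clause changes the problem, because a proof may use a clause $\neg Pa\vee Pb$ any number of times to get from a unit $Pc$ to a unit $\neg Pd$. For tuples $a,b,c,d$ of arbitrary terms, this is the problem of \emph{cycle unification} \cite{BHW}. Hanschke and W\"urtz \cite{HW} and Devienne, Leb\`egue and Routier \cite{DLR} proved it undecidable, using function symbols. It is decidable if both units are ground \cite{SS}, if three of the four atoms have no repeated variable \cite{DLR}, and for certain special clauses \cite{BHW,Salzer}. The Skolem form of a one-clause formula, however, may have non-ground units and repeated variables in all of its atoms. Within pure FOL, the decision problem is unsolvable for arbitrarily many binary clauses \cite{Krom}. It is also unsolvable for matrices that are disjunctions of two \emph{conjunctions} of literals \cite{Orevkov}, even with only five atoms \cite{LG}.

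I will prove that the refutability of one-clause formulae is decidable and, more precisely, PSPACE-complete. To my knowledge, even decidability was not known for this class. The procedure introduces no function symbols; Skolem terms appear only in arguments about formulae. It also yields a bound on the number of applications of $\wedge$I that is polynomial in the number of quantifiers.

The main idea is as follows. Arrange the successive uses of the clause in a row, and fold the row in the middle. Unification may force distant copies of an existential variable to coincide. I show that such copies are always connected by short steps in the folded row, through further coinciding copies. A proof of any length can therefore be checked through a window of polynomial width.

Sections \ref{unif} and \ref{calc} describe proofs of contradiction by rankings of variables, and section \ref{chains} reduces the problem to chains of copies of the matrix. Sections \ref{pot} and \ref{gaps} contain the main argument. The procedure is given in section \ref{proc} and the matching lower bound in section \ref{lower}. Section \ref{two} shows that a second disjunction leads to undecidability, and section \ref{outlook} lists some remaining questions.

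\section{Unification}\label{unif}

Let $\phi$ be a closed prenex formula with matrix $M$ and $m\geq1$ quantifiers, which bind different variables. I write $v<v'$ if $v$ is quantified to the left of $v'$. A proof uses several copies of $M$. The variable $v$ of copy $i$ is the \emph{node} $(v,i)$. It is called a $v$-node, and it is \emph{existential} if $v$ is.

\begin{defi}\label{ranking}
A \emph{ranking} of finitely many copies assigns a natural number $\rho(v,i)$ to each node such that, for all existential variables $y,y'$:
\begin{description}
\item[R1] If $v<y$, then $\rho(v,i)<\rho(y,i)$.
\item[R2] If $\rho(y,i)=\rho(y',j)$, then $y=y'$ and $\rho(v,i)=\rho(v,j)$ for all $v<y$.
\end{description}
I write $p\approx q$ if the nodes $p$ and $q$ have the same rank. A \emph{class} is an equivalence class of $\approx$. Let $M_{i}$ result from $M$ by replacing each $v$ with $\rho(v,i)$. The ranking is a \emph{refutation} if $\bigwedge_{i}M_{i}$ is propositionally contradictory.
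\end{defi}

This is a variant of familiar devices: the orderings that replace skolemization in \cite{Bibel} and \cite{Miller}, and the description of unifiers by acyclic equivalence relations in \cite{PW}.

\begin{exa}\label{ex}
Consider
\[
\exists y_{1}\forall x_{1}\exists y_{2}\forall x_{2}\,\bigl(Fy_{1}y_{1}\wedge\neg Fx_{2}y_{2}\wedge(\neg Fx_{1}x_{2}\vee Fy_{2}x_{1})\bigr).
\]
Give $(y_{1},x_{1},y_{2},x_{2})$ the ranks $(1,1,2,1)$, $(1,2,3,1)$ and $(1,1,2,3)$ in three copies. This is a refutation, since $F11$, $\neg F11\vee F21$, $\neg F21\vee F32$ and $\neg F32$ are among the conjuncts. The first and third copies share $y_{2}$. As R2 demands, they also agree on $y_{1}$ and $x_{1}$.
\end{exa}

\section{Proofs in the NNF-Calculus}\label{calc}

I use the following rules of the NNF-calculus (\cite{Lampert}, section 3): $\wedge$I, applied to any subformula; the renaming of bound variables; the laws for moving quantifiers out of conjunctions; and $\forall$E. The last rule deletes a universal quantifier. It replaces the variable either with an existential variable in whose scope the quantifier stands or with a new variable $y_{0}$ that is existentially quantified in front of the formula. All of these rules are sound. A proof ends with an \emph{explicit contradiction}, i.e., a formula without universal quantifiers whose matrix is propositionally contradictory.

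\begin{thm}\label{herbrand}
$\phi$ is contradictory iff it has a refutation. A refutation with $k$ copies yields a proof in the NNF-calculus with at most $m\lceil\log_{2}k\rceil$ applications of $\wedge$I.
\end{thm}

\begin{proof}
Let $\phi$ be contradictory. Skolemize it, letting the function for $y$ take all variables $v<y$ as arguments. By Herbrand's theorem, finitely many ground instances of the matrix are jointly contradictory. Number the terms that occur injectively, with proper subterms first. The numbers of the values of the variables form a refutation.

Conversely, let a refutation with $k$ copies be given. The non-empty initial segments of the $k$ sequences of ranks form a forest with one level for each variable. The rank of a vertex is its last number. By R2, different existential vertices have different ranks.

Go through the quantifiers of $\phi$ from right to left. For each of them, use $\wedge$I $\lceil\log_{2}k\rceil$ times to replace the subformula that begins with it by a conjunction of at least $k$ duplicates. Then rename the bound variables apart. The quantifiers now form a forest with at least $k$ roots and at least $k$ children at each inner vertex. Embed the first forest in it.

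For a vertex $\alpha$ of the first forest, let $\mu(\alpha)$ be the largest rank among $\alpha$ and its ancestors. Sort these vertices by $\mu$. In case of a tie, put existential vertices first, and then sort by level. If $\alpha$ is existential, R1 shows that $\mu(\alpha)$ is the rank of $\alpha$ and exceeds the value of $\mu$ at every proper ancestor. Hence, ancestors precede their descendants, and an existential vertex precedes all universal vertices of the same rank. Append the unused quantifiers level by level, and move all quantifiers to the front in the resulting order.

Now use $\forall$E to replace each universal variable with the existential variable of the same rank. Use $y_{0}$ if there is none or if the variable is unused. The resulting matrix contains the conjuncts of a substitution instance of $\bigwedge_{i}M_{i}$, so the result is an explicit contradiction.
\end{proof}

\section{Chains}\label{chains}

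From now on, $\phi$ is a one-clause formula. Its clause is \emph{recursive} if it has, up to order, the form $\neg Pa\vee Pb$ with tuples $a,b$ of variables.

\begin{defi}
Let $\phi$ have the clause $\neg Pa\vee Pb$ and units $Pc$ and $\neg Pd$. Their \emph{chain of length} $N\geq1$ consists of the copies $0,\ldots,N$. Copy $0$ has output $c$, and copy $N$ has input $d$. The \emph{inner} copies $1,\ldots,N-1$ have input $a$ and output $b$. For each $i<N$ and each argument place of $P$, a \emph{link} joins the node in that place of the output of copy $i$ to the node in that place of the input of copy $i+1$. A \emph{solution} is a ranking in which linked nodes have equal ranks.
\end{defi}

Every solution is a refutation. In Example \ref{ex}, taking the first copy twice gives a solution for $N=3$.

\begin{thm}\label{shape}
If $\phi$ has a refutation with $k$ copies, then one of the following holds:
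\begin{enumerate}
\item Two unit instances are complementary under some ranking of two copies.
\item The clause is not recursive, and there is a refutation with three copies.
\item The clause is recursive, and some chain of length at most $k+1$ is solvable.
\end{enumerate}
\end{thm}

\begin{proof}
R1 and R2 are preserved when copies are omitted or repeated. Suppose that (1) fails. Then the unit instances are consistent, so $\phi$ has a clause.

Let the clause be non-recursive. Then no two instances of its literals are complementary. If each clause instance had a literal that is not complementary to a unit instance, these literals and the unit instances could all be made true. Hence, one clause instance and two unit instances are contradictory, which gives (2).

Let the clause be recursive, and read its instances as implications. Make exactly those atoms true that can be reached from positive unit instances along these implications. Some negative unit instance must then be false. A shortest path to its atom uses at least one and at most $k$ implications. The copies along this path solve a chain.
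\end{proof}

It remains to decide whether a chain is solvable for some $N$. Consider the least equivalence relation on the nodes of a chain that contains the links and is closed under the following rule: if $y$ is existential and $(y,i)$ is related to $(y,j)$, then $(v,i)$ is related to $(v,j)$ for all $v<y$. A solution is \emph{finest} if $\approx$ is this relation.

Every solvable chain has a finest solution. Indeed, the least relation refines the relation $\approx$ of any solution. One can thus number its classes in the order of the old ranks, breaking ties arbitrarily.

\begin{defi}
Fix a finest solution. If $y$ is existential, $(y,i)\approx(y,j)$ and $v<y$, then an \emph{agreement edge} joins $(v,i)$ and $(v,j)$. Here $i=j$ is allowed. The class of $(y,i)$ is a \emph{parent} of the class of $(v,i)$. A \emph{path} is a path of links and agreement edges.
\end{defi}

Parents have higher ranks, by R1. Any two nodes of a class are joined by a path within that class. This is because the relation of being joined by a path is contained in $\approx$, contains the links, and is closed under the rule.

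\begin{defi}
For $i\in\Z$, let $\dep{i}$ be the distance from $i$ to the nearest multiple of $N$. The \emph{depth} of a node $(v,i)$ is $\dep{i}=\min(i,N-i)$. Put $W=3m^{4}$. A node is \emph{deep} if its depth is at least $W$ and \emph{shallow} otherwise.
\end{defi}

Note that $\dep{i+j}\leq\dep{i}+\dep{j}$ for all integers $i,j$.

\section{Offsets and Potentials}\label{pot}

In this section, I fix a finest solution of a chain of length $N\geq2W$. I describe the inner part of the chain by a graph with integer weights. The use of such graphs for the iterates of a binary clause goes back to Devienne \cite{Devienne}.

Join two variables if one occurs in $a$ and the other in the same place of $b$. This divides the variables into connected \emph{components}. Neither an agreement edge nor a link between inner copies leaves a component.

Two variables $v,v'$ of one component are joined in at most $m-1$ steps. Starting from a node $(v,i)$ of depth at least $m$, these steps can be followed along links between inner copies. They lead to $(v',i+h)$, where $|h|<m$ and $h$ does not depend on $i$. By R2, a component therefore contains at most one existential variable.

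If the component of $v$ contains an existential variable $y$, I call $y$ the \emph{owner} of $v$ and of the $v$-nodes. I then fix an \emph{offset} $h(v)$ with $|h(v)|<m$ such that
\begin{equation}\label{offset}
(v,i)\approx(y,i+h(v))\qquad\text{for all nodes $(v,i)$ of depth at least $m$},
\end{equation}
taking $h(y)=0$. The \emph{position} of an owned node is $\pi(v,i)=i+h(v)$.

\begin{defi}
The vertices of the \emph{dependency graph} are the existential variables. For each existential $y$ and each $v<y$ with an owner $y'$, there is an arc from $y$ to $y'$ with label $v$ and weight $h(v)$. The weight of a walk is the sum of the weights of its arcs. A vertex is \emph{high} if a directed cycle (possibly a loop) can be reached from it, and \emph{low} otherwise.
\end{defi}

An arc from $y$ with label $v$ can be \emph{followed} from any class that contains a node $(y,i)$. It leads to the class of $(v,i)$. This class does not depend on the choice of $i$, by R2, and it has a lower rank, by R1. Repeated use of (\ref{offset}) gives the following fact:
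\begin{itemize}
\item[$(*)$] Let a walk from $y$ to $z$ have at most $l$ arcs and weight $\omega$, and let $(y,i)$ have depth at least $lm$. Then the walk can be followed from the class of $(y,i)$, and it leads to the class of $(z,i+\omega)$.
\end{itemize}

This fact breaks down near the ends of the chain. The next theorem provides relations on \emph{all} integers that are preserved by arcs without exception.

\begin{thm}\label{potential}
There are equivalence relations $\equiv_{y}$ on $\Z$, one for each existential $y$, with the following properties:
\begin{enumerate}
\item If an arc of weight $h$ leads from $y$ to $y'$ and $i\equiv_{y}j$, then $i+h\equiv_{y'}j+h$.
\item If $y$ is high, every equivalence class of $\equiv_{y}$ has at most $m^{2}$ members.
\item If $p\approx q$ are deep nodes with owner $y$, then $\pi(p)\equiv_{y}\pi(q)$.
\end{enumerate}
\end{thm}

\begin{proof}
For each vertex $z$ on a cycle, choose a simple cycle through $z$, and let $k_{z}$ be its weight. The cycle has at most $m$ arcs, so $|k_{z}|\leq m^{2}$. For $0\leq i\leq N$, let $t_{z}(i)$ be the largest number of times that the whole cycle can be followed from the class of $(z,i)$. This number is finite because ranks decrease, and it depends only on the class.

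Let $I=[m^{2},N-m^{2}]$. By $(*)$, we have $t_{z}(i)=t_{z}(i+k_{z})+1$ for $i\in I$. In particular, $k_{z}\neq0$. Since $I$ meets every residue class modulo $k_{z}$, there is a unique function $\tau_{z}\colon\Z\to\Z$ that agrees with $t_{z}$ on $I$ and satisfies
\begin{equation}\label{tau}
\tau_{z}(i)=\tau_{z}(i+k_{z})+1\qquad\text{for all } i\in\Z.
\end{equation}
This \emph{potential} is injective on each residue class. Hence, it takes each value at most $m^{2}$ times.

Define $i\equiv_{y}j$ to mean that $\tau_{z}(i+\omega)=\tau_{z}(j+\omega)$ whenever a walk of weight $\omega$, possibly empty, leads from $y$ to a vertex $z$ on a cycle. Property (1) follows by prefixing the arc to a walk. Property (2) follows by considering any one walk from $y$ to a cycle.

For (3), put $i=\pi(p)$ and $j=\pi(q)$. By (\ref{offset}), $(y,i)\approx(y,j)$, and both nodes have depth at least $W-m\geq m^{4}+m^{2}$. Consider a walk of weight $\omega$ from $y$ to a vertex $z$ on a cycle. By (\ref{tau}), the difference $\tau_{z}(i+\omega)-\tau_{z}(j+\omega)$ depends only on $\omega$ modulo $k_{z}$. We may therefore take a shortest walk from $y$ to $z$ with the given residue. It never visits a vertex twice with the same residue of the accumulated weight, so it has fewer than $m^{3}$ arcs. By $(*)$, $(z,i+\omega)\approx(z,j+\omega)$. Since $|\omega|\leq m^{4}$, both indices lie in $I$, where $\tau_{z}=t_{z}$. Thus, the difference is $0$.
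\end{proof}

\section{Bounding Gaps}\label{gaps}

\begin{defi}
Let a class contain existential nodes. List the depths of these nodes in increasing order. The \emph{gap} of the class is the largest difference between consecutive members of the list, or $0$ if there is only one member.
\end{defi}

By R2, the existential nodes of a class all belong to one variable. If $N\geq2W$, I call the class high or low according to that variable. I treat high classes first.

\begin{thm}\label{high}
In a finest solution of a chain of length $N\geq2W$, every high class has a gap of at most $18m^{8}$.
\end{thm}

\begin{proof}
For a class $C$, let $r(C)$ be the number of classes that contain a shallow node and whose rank is at least that of $C$. There are $2Wm$ shallow nodes. With $S=9m^{6}$, we therefore have
\[
W+m\,r(C)\leq S .
\]
Write $i\sim_{y}j$ if there are integers $i=i_{0},i_{1},\ldots,i_{l}=j$, all equivalent under $\equiv_{y}$, such that $\dep{i_{s}-i_{s+1}}\leq2S$ for all $s<l$. These integers need not be indices of copies. The relation $\sim_{y}$ is an equivalence relation contained in $\equiv_{y}$. A shift preserves differences, so Theorem \ref{potential}(1) also holds for $\sim$.

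I claim the following for every class $C$ and every deep node $p\in C$ with an owner $y$:
\begin{enumerate}
\item[(A)] If $C$ contains a shallow node, then $\pi(p)\sim_{y}t$ for some integer $t$ with $\dep{t}\leq W+m\,r(C)$.
\item[(B)] If $q\in C$ is deep and has owner $y$, then $\pi(p)\sim_{y}\pi(q)$.
\end{enumerate}
The proof is by induction on decreasing rank. Thus, both claims hold for the parents of $C$.

First, consider an edge between two deep nodes of $C$, one of which has owner $y$. The other then has owner $y$ as well. If the edge is a link, the two positions differ by less than $2m$, and they are equivalent under $\equiv_{y}$ by Theorem \ref{potential}(3). If it is an agreement edge between $(v,i)$ and $(v,j)$, it comes from deep nodes $(y',i)\approx(y',j)$ with $v<y'$. Claim (B) for the parent gives $i\sim_{y'}j$, and the arc with label $v$ gives $i+h(v)\sim_{y}j+h(v)$. Consequently, all nodes on a path of deep nodes starting at $p$ have owner $y$, and their positions are related by $\sim_{y}$.

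To prove (A), follow a path from $p$ to a shallow node. Let $p'=(v,i)$ be the node just before the first shallow one. Then $\pi(p)\sim_{y}\pi(p')$. If the next edge is a link, $p'$ has depth $W$. Since $r(C)\geq1$, we can take $t=\pi(p')$. Otherwise, the next edge leads to a shallow node $(v,j)$ and comes from nodes $(y',i)\approx(y',j)$ of a parent $C'$. Here $(y',i)$ is deep and $(y',j)$ is shallow. Claim (A) for $C'$ gives $i\sim_{y'}t'$ with $\dep{t'}\leq W+m\,r(C')$. The arc with label $v$ gives $\pi(p')\sim_{y}t'+h(v)$. The class $C$ is counted in $r(C)$ but not in $r(C')$, so $r(C')<r(C)$. Hence, $t=t'+h(v)$ is as required.

If $C$ has no shallow node, (B) follows by taking any path from $p$ to $q$. Otherwise, (A) gives $\pi(p)\sim_{y}t$ and $\pi(q)\sim_{y}t'$ with $\dep{t},\dep{t'}\leq S$. By Theorem \ref{potential}(3),
\[
t\equiv_{y}\pi(p)\equiv_{y}\pi(q)\equiv_{y}t'.
\]
Since $\dep{t-t'}\leq2S$, we obtain $t\sim_{y}t'$, and (B) follows. This completes the induction.

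Now let $y$ be high. A shortest sequence witnessing $i\sim_{y}j$ has no repetitions. By Theorem \ref{potential}(2), $i\sim_{y}j$ thus implies $\dep{i-j}\leq2S(m^{2}-1)$. Consider nodes $(y,i)\approx(y,j)$. If both are deep, their depths differ by at most $2S(m^{2}-1)$, by (B). If just one is deep, its depth is at most $2S(m^{2}-1)+S$, by (A). If neither is deep, both depths are below $W$. In each case, the depths differ by at most $2Sm^{2}=18m^{8}$.
\end{proof}

A low class may extend over the entire chain. Nevertheless, its gap is small.

\begin{thm}\label{gap}
In a finest solution of a chain of any length, every class with an existential node has a gap of at most $R=24m^{8}$.
\end{thm}

\begin{proof}
If $N<2W$, all depths are below $W$. So let $N\geq2W$. By Theorem \ref{high}, only low classes remain. For a low class $C$, let $\lambda(C)$ be the largest number of members of a sequence of low classes that ends with $C$ and in which each class is a parent of the next.

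I first bound $\lambda(C)$. Call a class \emph{marginal} if it has a node of depth less than $m$. There are at most $2m^{2}$ marginal classes. A path in a non-marginal class never leaves its component. Thus, if such a class contains a $y$-node, all of its nodes have owner $y$, and the existential variable of each parent has an arc to $y$. The classes in a sequence of the above kind are distinct. Deleting the marginal ones leaves at most $2m^{2}+1$ segments, each of which follows a walk from a low vertex. Such a walk repeats no vertex, so each segment has at most $m$ members. If a marginal class immediately precedes a segment, it belongs to the same walk, and the bound $m$ covers it too. Hence,
\[
\lambda(C)\leq m(2m^{2}+1)\leq3m^{3}.
\]

It now suffices to show, by induction on decreasing rank, that a low class $C$ has a gap of at most $18m^{8}+2m\lambda(C)$. Put $g=18m^{8}+2m(\lambda(C)-1)$. Every parent of $C$, whether high or low, has a gap of at most $g$. By passing through the existential nodes of the parent in the order of their depths, we can replace any agreement edge in $C$ with a sequence of agreement edges that each change the depth by at most $g$. Links change it by at most $1$.

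Let $y$ be the existential variable of $C$. Suppose that $\delta<\delta'$ are consecutive depths of $y$-nodes in $C$ and that $\delta'-\delta>g+2m$. Take a path from a $y$-node of depth $\delta'$ to one of depth $\delta$ on which each edge changes the depth by at most $g$. Let $q$ be its first node of depth at most $\delta'-m$. The depth of $q$ exceeds $\delta'-m-g$ and, therefore, $\delta+m$. Up to $q$, the path stays in inner copies, so $q$ has owner $y$. By (\ref{offset}), $C$ contains a $y$-node whose depth differs from that of $q$ by less than $m$. That depth lies strictly between $\delta$ and $\delta'$, which is a contradiction.
\end{proof}

\section{The Decision Procedure}\label{proc}

List the copies of a chain in the order $0,N,1,N-1,2,\ldots$, and number the \emph{slots} of this list $0,\ldots,N$. The nodes in slot $s$ have depth $\lfloor s/2\rfloor$. Put $H=2R+1$. By Theorem \ref{gap}, successive existential nodes of a class in a finest solution are at most $H$ slots apart.

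There are links between slots $s-2$ and $s$ for $2\leq s\leq N$. They depend only on the parity of $s$ and on $\min(s,4)$. The only other links are the \emph{closing links} between slots $N-1$ and $N$, which depend only on the parity of $N$ and on $\min(N,4)$. The slots can thus be processed without knowing $N$ in advance.

The following nondeterministic algorithm stores a total preorder on the nodes of the most recent slots. Its classes of tied nodes are called \emph{blocks}, and some blocks are marked. Of the counter $s$, it stores only the parity and $\min(s,H+1)$. Slots are addressed by their distance from $s$.

\begin{algo}\label{alg}
Start with $s=0$ and no stored nodes.
\begin{enumerate}
\item Add the $m$ nodes of slot $s$, and guess an extension of the stored preorder to them. Old blocks keep their marks.
\item Reject unless R1 and R2 hold for the stored nodes, with the preorder in place of the ranks. If $s\geq2$, also reject unless the links between slots $s-2$ and $s$ join tied nodes.
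\item Reject if a new existential node lies in a marked block that has no stored existential node from an earlier slot.
\item Mark the blocks of the new existential nodes.
\item If $s\geq1$ and the closing links for $N=s$ join tied nodes, accept.
\item If $s\geq H$, forget the nodes of slot $s-H$. Blocks that remain non-empty keep their marks. Increase $s$ by $1$, and go to (1).
\end{enumerate}
\end{algo}

\begin{thm}\label{correct}
If Algorithm \ref{alg} accepts in round $N$, the chain of length $N$ is solvable. If a chain of some length is solvable, the algorithm has an accepting run.
\end{thm}

\begin{proof}
Given an accepting run, build a total preorder on all nodes, round by round. A new node that is tied to an older stored node joins the class of that node. The other new blocks become new classes. Insert them into the linear order of the existing classes in any way that agrees with the guess. Old classes are never merged or reordered, and the stored preorder is always a restriction of the whole one.

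A class without stored nodes never receives a new member. Hence, after each round, a block is marked iff its whole class contains an existential node.

R1 and all links are checked directly. R2 follows by induction on the rounds. Let a new existential node $p$ be tied to an existential node $q$. If $q$ is stored, step (2) applies. Otherwise, the block of $p$ was marked, so by step (3) it contains a stored existential node $p'$ from an earlier slot. R2 holds for $p,p'$ by step (2) and for $p',q$ by induction. It therefore holds for $p,q$. Numbering the classes in order gives a solution.

Conversely, let the algorithm guess the restrictions of a finest solution. Step (2) never rejects. If a new existential node lies in a marked block, its class has an existential node in an earlier slot. The latest such node is at most $H$ slots away and is still stored. Thus, step (3) never rejects, and the algorithm accepts in round $N$ at the latest.
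\end{proof}

\begin{thm}\label{main}
The refutability of one-clause formulae of pure FOL is decidable in polynomial space. A contradictory one-clause formula with $m$ quantifiers has a refutation with $2^{O(m^{10})}$ copies and a proof in the NNF-calculus with $O(m^{11})$ applications of $\wedge$I.
\end{thm}

\begin{proof}
First, try all rankings of three copies with ranks at most $3m$. If none is a refutation and the clause is recursive, test for each pair of units $Pc,\neg Pd$ whether Algorithm \ref{alg} has an accepting run. By Theorems \ref{herbrand}, \ref{shape} and \ref{correct}, $\phi$ is contradictory iff one of these tests succeeds.

The algorithm stores at most $m(H+1)=O(m^{9})$ nodes. Its memory between rounds thus takes one of $2^{O(m^{10})}$ values, and a shortest accepting run repeats none of them. This bounds the length of the shortest solvable chain. Theorem \ref{herbrand} then gives the bound on $\wedge$I. Finally, nondeterministic polynomial space equals deterministic polynomial space \cite{Savitch}.
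\end{proof}

The prenex form is inessential. Consider a disjunction of closed NNFs in each of which $\vee$ occurs at most once, between two subformulae with one literal each. Renaming variables and moving quantifiers outward turns each disjunct into a one-clause formula. Such disjunctions are thus also decidable in polynomial space. They include the disjunctions of $\vee$-free NNFs treated in \cite{Lampert}.

\section{Lower Bounds}\label{lower}

All formulae in this section have the matrix
\begin{equation}\label{four}
Pc\wedge\neg Pd\wedge(\neg Pa\vee Pb)
\end{equation}
and a prefix that begins with $\exists e_{1}\exists e_{2}$. For this matrix, case (1) of Theorem \ref{shape} is the chain of length $1$. The formula is thus contradictory iff some chain is solvable. I write $n=N-1$ for the number of inner copies, and I specify the four tuples in consecutive parts.

A \emph{wheel} of size $p$ contributes $(g^{0},\ldots,g^{p-1})$ to $a$ and $(g^{1},\ldots,g^{p-1},g^{0})$ to $b$, with universal variables of its own. Each inner copy rotates the contents of the wheel by one place.

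\begin{exa}
The familiar device of cycles of prime lengths shows that refutations can be very large. Take one wheel for each prime $p\leq s$. Let it contribute $(e_{1},e_{2},\ldots,e_{2})$ to $c$. In $d$, let it have $e_{1}$ in the second place and $e_{2}$ elsewhere. The chain is solvable iff $n\equiv-1$ modulo every $p\leq s$. By Theorem \ref{shape}, every refutation has at least $\prod_{p\leq s}p-1$ copies. Since $m\leq s^{2}+2$, Chebyshev's estimate shows that this number is $2^{\Omega(\sqrt{m})}$.
\end{exa}

To prove PSPACE-hardness, I let a chain simulate a machine with a clock that can be read only modulo small numbers. The idea of recovering binary digits from such residues, and of carrying out a PSPACE computation serially along the values of a counter, is taken from G\"oller and Lohrey \cite{GL}.

\begin{defi}
A \emph{residue automaton} has states $0,\ldots,w-1$, a set $F$ of accepting states with $0\notin F$, and rules $(\ell_{j},q_{j},r_{j},\ell'_{j},\varepsilon_{j})$ for $1\leq j\leq J$. Here $\ell_{j}\neq\ell'_{j}$ are states, $0\leq r_{j}<q_{j}$, and $\varepsilon_{j}\in\{0,1\}$, with $\varepsilon_{j}=1$ if $\ell'_{j}\in F$. All numbers are written in unary. A \emph{configuration} is a pair of a state and a \emph{time} $t\geq0$. Rule $j$ leads from $(\ell_{j},t)$ to $(\ell'_{j},t+\varepsilon_{j})$ if $t\equiv r_{j}\pmod{q_{j}}$. Exactly one rule must apply to each configuration. The \emph{run} starts at $(0,0)$.
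\end{defi}

\begin{thm}\label{automaton}
From a closed prenex quantified Boolean formula $\Psi$, one can compute in polynomial time a residue automaton whose run reaches every time, never enters $F$ if $\Psi$ is false, and eventually stays in $F$ if $\Psi$ is true.
\end{thm}

\begin{proof}
Let $\Psi=Q_{1}X_{1}\ldots Q_{s}X_{s}\,\chi$. We may assume that $\chi$ is in conjunctive normal form. For $t<2^{s}$, let $X_{j}(t)$ be the $j$th of the $s$ binary digits of $t$, counted from the left. Starting with $t=0$, proceed as follows:
\begin{enumerate}
\item Put $j=s$, and let $\theta$ be the truth value of $\chi(X_{1}(t),\ldots,X_{s}(t))$.
\item Decrease $j$ as long as $j>0$ and one of the following holds: $X_{j}(t)=1$; $\theta$ is true and $Q_{j}=\exists$; $\theta$ is false and $Q_{j}=\forall$.
\item If $j=0$, answer $\theta$. Otherwise, increase $t$ until $X_{j}(t)=1$, and go to (1).
\end{enumerate}
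This evaluates the tree of assignments from left to right. In step (2), $\theta$ is the value of the ancestor at level $j$ of leaf $t$. A right subtree is entered only if its left sibling has not settled the value of their parent, and it then has the value of that parent. Hence, the answer is the value of $\Psi$. Throughout, $t<2^{s}$.

The digits of $t$ can be obtained from residues. Let $p_{1},\ldots,p_{s}$ be the first $s$ primes, and let $\Pi\geq2^{s}$ be their product. Tabulate the multiples $0,\Pi,\ldots,s\Pi$ in binary. For each $l\leq s$ and $r<p_{l}$, also tabulate the number $E_{l,r}\in[0,\Pi)$ that has residue $r$ modulo $p_{l}$ and residue $0$ modulo the other primes. This takes polynomial time. Then $t$ is obtained from $\sum_{l}E_{l,\,t\bmod p_{l}}$ by subtracting the largest tabulated multiple that does not exceed this sum.

Iterated addition, comparison and subtraction are computable in logarithmic space, and so is their composition. The whole evaluation can therefore be performed by a deterministic machine with logarithmic work space that reads $\Psi$ and the tables, asks for residues $t\bmod p_{l}$, and increases $t$ by $1$. Take its polynomially many internal configurations as states. A question gives one rule for each residue, and any other step gives one rule with modulus $1$. After the answer, let the automaton increase $t$ forever, in accepting states iff the answer was `true'. Finally, add to the states a bit that every rule changes. This ensures $\ell_{j}\neq\ell'_{j}$.
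\end{proof}

\begin{thm}\label{hard}
The refutability of one-clause formulae of pure FOL is PSPACE-complete under polynomial-time reductions. This already holds for the matrix \textup{(\ref{four})}.
\end{thm}

\begin{proof}
Membership is Theorem \ref{main}. The truth of quantified Boolean formulae is PSPACE-complete \cite{SM}. Given $\Psi$, take the automaton of Theorem \ref{automaton}.

\emph{Construction.} Put
\begin{gather*}
K=(J+1)w,\qquad L=K(2+\max_{j}q_{j}),\qquad h_{j}=K+jw,\qquad k_{j}=Kq_{j},\\
\alpha_{j}=(J-j)w+\ell_{j}+Kr_{j},\qquad\beta_{j}=(J-j)w+\ell'_{j}+K(r_{j}+\varepsilon_{j}),\\
\langle\ell,t\rangle=K(t+1)+Jw+\ell\qquad(0\leq\ell<w,\ t\geq-1).
\end{gather*}
The $2J$ numbers $\alpha_{j},\beta_{j}$ are less than $L$ and pairwise incongruent modulo $K$. For all $\xi\geq0$,
\begin{equation}\label{code}
\alpha_{j}+h_{j}+K\xi=\langle\ell_{j},r_{j}+\xi\rangle,\qquad\beta_{j}+h_{j}+K\xi=\langle\ell'_{j},r_{j}+\xi+\varepsilon_{j}\rangle .
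\end{equation}

Use one wheel of size $K$, which contributes $(e_{1},e_{2},\ldots,e_{2})$ to both $c$ and $d$. In addition, use \emph{tracks} $u,z_{1},\ldots,z_{J}$. A track $\sigma$ contributes $(\sigma^{0},\ldots,\sigma^{L-1})$ to $a$ and $(\sigma^{1},\ldots,\sigma^{L})$ to $b$. Its places are numbered from $0$. In $c$ and $d$, the places of the tracks hold new and pairwise different variables, with these exceptions:
\begin{itemize}
\item In $c$, places $\alpha_{j}$ and $\beta_{j}$ of $z_{j}$ hold the same new variable.
\item In $c$, places $\langle0,-1\rangle$ and $\langle0,0\rangle$ of $u$ hold $e_{1}$.
\item In $d$, place $Jw+\ell$ of $u$ holds $e_{2}$ for each state $\ell\notin F$.
\end{itemize}
The prefix is
\[
\exists e_{1}\exists e_{2}\;\forall u^{h_{1}}\forall z_{1}^{k_{1}}\exists z_{1}^{0}\;\ldots\;\forall u^{h_{J}}\forall z_{J}^{k_{J}}\exists z_{J}^{0},
\]
followed by universal quantifiers for all other variables. The formula can be computed in polynomial time.

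In this proof, I number the inner copies $0,\ldots,n-1$. For $n\geq1$, the links identify all nodes $(\sigma^{l},i)$ of inner copies with the same sum $i+l$. I call their common value the \emph{entry} $\sigma(i+l)$. The entries have the indices $0,\ldots,n+L-1$. Place $l$ of the track is linked to $\sigma(l)$ in $c$ and to $\sigma(n+l)$ in $d$. The entry $z_{j}(i)$ includes a $z_{j}^{0}$-node iff $i<n$. If $n=K(T+1)$, then
\begin{equation}\label{range}
\alpha_{j}+K\xi<n\text{ and }\beta_{j}+K\xi<n\quad\Longleftrightarrow\quad r_{j}+\xi+\varepsilon_{j}\leq T .
\end{equation}

\emph{If a chain is solvable, $\Psi$ is true.} No $e_{1}$-node is tied to an $e_{2}$-node. The wheel therefore forces $K$ to divide $n$, and place $Jw=\langle0,-1\rangle$ of $u$ excludes $n=0$. So $n=K(T+1)$ with $T\geq0$.

The tuple $c$ gives $z_{j}(\alpha_{j})\approx z_{j}(\beta_{j})$. Suppose that $z_{j}(\alpha_{j}+K\xi)\approx z_{j}(\beta_{j}+K\xi)$ and $r_{j}+\xi+\varepsilon_{j}\leq T$. By (\ref{range}), R2 applies to $z_{j}^{0}$. For the variable $z_{j}^{k_{j}}$, it gives the same tie with $\xi+q_{j}$ in place of $\xi$. For the variable $u^{h_{j}}$, it gives, by (\ref{code}),
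\[
u(\langle\ell_{j},r_{j}+\xi\rangle)\approx u(\langle\ell'_{j},r_{j}+\xi+\varepsilon_{j}\rangle).
\]
By induction, every step of the automaton that ends at a time $\leq T$ ties the corresponding entries of $u$. Let $(\ell,T)$ be a configuration of the run. Then $u(\langle\ell,T\rangle)$ is tied to $u(\langle0,0\rangle)$ and, hence, to an $e_{1}$-node. Since $\langle\ell,T\rangle=n+Jw+\ell$, the tuple $d$ forces $\ell\in F$. Thus, $\Psi$ is true.

\emph{If $\Psi$ is true, a chain is solvable.} Choose $T$ such that all configurations of the run at time $T$ are accepting, and put $n=K(T+1)$. Call $(j',j,\xi)$ \emph{relevant} if $1\leq j'\leq j\leq J$, $\xi\geq0$ and, in case $j'=j$, $q_{j}$ divides $\xi$. Let $\approx$ be the equivalence relation generated by the links, by identifying all $e_{1}$-nodes, by identifying all $e_{2}$-nodes, and by the following ties for relevant triples:
\begin{align}
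z_{j'}(\alpha_{j}+K\xi)&\approx z_{j'}(\beta_{j}+K\xi)&&\text{if both entries exist},\label{zties}\\
u(\alpha_{j}+h_{j'}+K\xi)&\approx u(\beta_{j}+h_{j'}+K\xi)&&\text{if } r_{j}+\xi+\varepsilon_{j}\leq T.\label{uties}
\end{align}

I first check that $e_{1}$ and $e_{2}$ remain apart. The wheel does not connect them, since $K$ divides $n$. The ties (\ref{uties}) with $j'<j$ involve only indices whose residues modulo $K$ are less than $Jw$. They do not touch any entry $u(\langle\ell,t\rangle)$. The ties with $j'=j$ are exactly the steps of the automaton within the times $0,\ldots,T$. In particular, no tie (\ref{uties}) touches $u(\langle0,-1\rangle)$. In the graph of these steps, each configuration has at most one successor. Two configurations are thus connected only if their forward paths meet. The forward path from $(\ell,T)$ with $\ell\notin F$ stays at time $T$. It also stays outside $F$, because a step into $F$ increases the time. Hence, it does not meet the run, and no $e_{1}$-node is tied to an $e_{2}$-node.

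Since the numbers $\alpha_{j},\beta_{j}$ are incongruent, each entry of $z_{j'}$ occurs in at most one tie (\ref{zties}). The tie imposed by $c$ is one of them. Suppose that both entries of a tie include existential nodes. Then $r_{j}+\xi+\varepsilon_{j}\leq T$, by (\ref{range}). For every $j''\leq j'$, the triples $(j'',j,\xi)$ and $(j'',j,\xi+q_{j''})$ are relevant. The two copies therefore agree on $u^{h_{j''}}$, $z_{j''}^{0}$ and $z_{j''}^{k_{j''}}$, as well as on $e_{1}$ and $e_{2}$. This proves R2.

For R1, put $i^{*}=i-\beta_{j}+\alpha_{j}$ if $i\equiv\beta_{j}\pmod K$ for some $j$, and $i^{*}=i$ otherwise. The two indices in a tie (\ref{zties}) have the same value of $i^{*}$, and $(i+K)^{*}=i^{*}+K$. Rank the classes from the bottom upward as follows, breaking remaining ties arbitrarily:
\begin{enumerate}
\item the classes without existential nodes;
\item the class of $e_{1}$, and then that of $e_{2}$;
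\item the classes of the entries $z_{j}(i)$ with $i<n$, by increasing $j$ and, for equal $j$, by decreasing $i^{*}$;
\item the $z_{j}^{0}$-nodes of the two end copies, which form singleton classes, by increasing $j$.
\end{enumerate}
All $u^{h_{j}}$-nodes belong to (1) or (2). The entry $z_{j}(i+k_{j})$ either belongs to (1) or precedes $z_{j}(i)$ in (3), and the same holds for all entries of $z_{j'}$ with $j'<j$. The $z_{j}^{k_{j}}$-nodes of the end copies belong to (1). Thus, R1 holds, and we have a solution.
\end{proof}

\section{Two Disjunctions}\label{two}

A matrix in conjunctive normal form with exactly two occurrences of $\vee$ has, besides units, either two binary clauses or one ternary clause. A reduction of the usual kind from Post's correspondence problem shows that Theorem \ref{main} extends to neither case.

\begin{thm}\label{undec}
Refutability in pure FOL is undecidable for prenex formulae whose matrix consists of two units and two binary clauses. It is also undecidable for four units and one ternary clause.
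\end{thm}

\begin{proof}
Let pairs $(U_{1},V_{1}),\ldots,(U_{k},V_{k})$ of words over $\{e_{1},e_{2}\}$ be given. It is undecidable whether $U_{i_{1}}\ldots U_{i_{l}}=V_{i_{1}}\ldots V_{i_{l}}$ for some non-empty sequence of indices \cite{Post}.

Use the prefix $\exists e_{1}\exists e_{2}\forall x\forall s\exists y$, followed by universal quantifiers for all other variables. In the Skolem form, $y$ is a term $f(x,s)$, which I read as the stack $s$ with the letter $x$ pushed onto it. Consider two operations on three letter cells and two stacks:
\begin{align*}
\mathsf{A}\colon\ (x,x',x'';s,s')&\mapsto(x,x',x'';y,s'),\\
\mathsf{B}\colon\ (x,x',x'';s,s')&\mapsto(x',x'',x;s',s).
\end{align*}
Suppose that the cells hold $(e_{1},e_{2},e_{2})$. For $0\leq i\leq3$, the word $\mathsf{B}^{i}\mathsf{A}\mathsf{B}^{6-i}$ restores the cells and pushes one letter. The letter is $e_{1}$ iff $3$ divides $i$, and it goes onto the first stack iff $i$ is even. Hence, for each $j$, there is a word $\gamma_{j}$ that pushes $U_{j}$ onto the first stack and $V_{j}$ onto the second. Take a complete deterministic finite automaton for $\{\gamma_{1},\ldots,\gamma_{k}\}^{+}$, with transition function $\delta$ and initial state $q_{0}$.

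The predicate $P$ has the five data places and one control place for each state $q$. For $X\in\{\mathsf{A},\mathsf{B}\}$, form a clause $\neg Pa_{X}\vee Pb_{X}$. The data places of $a_{X}$ and $b_{X}$ hold the two sides of the operation $X$. Control place $q$ holds the variable $p_{\delta(q,X)}$ in $a_{X}$ and the variable $p_{q}$ in $b_{X}$. The positive unit has the data $(e_{1},e_{2},e_{2};e_{1},e_{1})$. It has $e_{1}$ in control place $q_{0}$ and different new variables in the other control places. The negative unit has the data $(x,x',x'';s,s)$. It has $e_{1}$ in the places of accepting states and $e_{2}$ in the other control places.

The Skolem form is a set of Horn clauses. It is contradictory iff ground instances of the two clauses lead, along some word $\gamma$, from an instance of the positive unit to the atom of an instance of the negative unit. The control values are determined backward from the negative unit. The initial value in place $q$ is $e_{1}$ iff $\delta(q,\gamma)$ is accepting. Thus, the control places match iff $\gamma$ is accepted. The data are determined forward, and they match iff the two stacks are finally equal. Hence, the formula is contradictory iff the correspondence problem has a solution.

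For the second claim, replace the two clauses with the units $Ga_{\mathsf{A}}b_{\mathsf{A}}$ and $Ga_{\mathsf{B}}b_{\mathsf{B}}$ and the clause $\neg G\bar{v}\bar{v}'\vee\neg P\bar{v}\vee P\bar{v}'$. Here $G$ is a new predicate, and $\bar{v},\bar{v}'$ are tuples of new universal variables, quantified last. The same ground $P$-atoms are derivable as before.
\end{proof}

\section{Outlook}\label{outlook}

For pure FOL with arbitrary prefixes and matrices in conjunctive normal form, the boundary of decidability lies between one and two occurrences of $\vee$. Without $\vee$, two copies of the matrix suffice for a refutation. With one $\vee$, the problem is PSPACE-complete, and the number of copies needed in the worst case lies between $2^{\Omega(\sqrt{m})}$ and $2^{O(m^{10})}$. With two, Theorem \ref{undec} rules out any computable bound.

I have not tried to optimize the exponents, and the true size of the gaps in Theorem \ref{gap} remains to be determined. The reduction in Theorem \ref{hard} uses an unbounded number of quantifier alternations, so it does not settle the complexity for a fixed number of alternations. Finally, the procedure decides whether a one-clause formula has a model of any size. Whether the existence of a \emph{finite} model is also decidable is not settled here.

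\end{document}
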